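# A Short Proof of the Error Bound for Linear Regression from 1-bit Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictors, their squares and responses are each reduced to one dithered bit, a regression parameter can still be estimated by plug-in least squares. Hill and Slawski established a non-asymptotic $\ell_2$-error bound for this estimator by means of the matrix Bernstein inequality. We give a short proof from Hoeffding's lemma and the convexity of the scalar exponential function. It involves no matrix variance calculation and treats fixed and random designs together. The original bound is recovered with its explicit constants, in the bounded and in the sub-Gaussian case, and its dependence on the operator norm of the covariance matrix is removed. The accompanying central limit theorems are obtained as well, with a closed form for the limiting covariance in the sub-Gaussian case.

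## 1 Introduction

Dithering turns a bounded measurement into a single bit whose expectation is the measurement itself. Products of such bits therefore estimate second moments without bias, a fact on which the covariance estimator of [5] is built. The paper [6] applies this idea to linear regression. Its main finite-sample result [6, Theorem 2] shows that least squares based on quantized moments attains the rate $\sqrt{d/n}$, up to logarithmic factors, for well-conditioned designs. A companion result [6, Theorem 1] gives asymptotic normality for fixed $d$.

The proof of the error bound in [6], the only one we are aware of, controls the two estimated moments separately. For the covariance matrix, it bounds a matrix variance term by term and invokes the matrix Bernstein inequality, whose usual proof rests on Lieb's concavity theorem [13]. Unbounded data are handled by conditioning on the event that no quantizer overflows, which biases both moments.

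**Contributions.** We prove the error bound without estimating either moment in norm. Two observations make this possible.

(i) Only a *lower* bound on the estimated covariance matrix is needed, and its summands become positive semidefinite once a multiple of the identity is added. For such summands a brief convexity argument suffices, and it uses only their mean and their size.

(ii) Given the predictors, each coordinate of the estimating equation is controlled directly by Hoeffding's lemma. The signal $X^\top\beta_*$ cancels in this equation, and the cancellation is lost when the two moments are separated.

Sub-Gaussian data are reduced to bounded data by setting rare large values to zero. No matrix concentration inequality and no result of [6] is used. The resulting theorem has a weaker sample size condition, a smaller error bound and a smaller failure probability than the original. We also derive the three central limit theorems of [6] from one argument. The lower bound and the Lasso extension in that paper are not considered.

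*Related Work.* Regression from dithered predictors is also studied in [3, 4]. Corrected Gram matrices and sup-norm bounds on estimating equations are familiar from regression with noisy covariates [9]. Both occur in the Lasso analysis of [6], whose Lemma 1 is a counterpart of our Proposition 2 with unspecified constants. That the smallest eigenvalue is easier to control than the operator norm is a theme of [8, 11].

The trace exponential method is due to [1], and its one-step form is standard for matrix multiplicative weights [2]. Both papers rely on the Golden–Thompson inequality. Our inequality (11) plays the role of [13, Corollary 3.3], which is a consequence of Lieb's theorem. We obtain it instead from Klein's inequality [12] and the mean value trace inequality of [10, Lemma 3.4], proving both in a few lines. The latter was used in [10], together with exchangeable pairs, to obtain matrix concentration without Lieb's theorem. Our proof of asymptotic normality shares with [6] the classical combination of a central limit theorem and Slutsky's lemma.

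**Notation.** We write $A\preceq B$ if $B-A$ is positive semidefinite, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_1,\dots,e_d$ for the canonical basis. The matrix $\operatorname{diag}(\cdot)$ is the diagonal matrix formed from a vector or from the diagonal of a matrix.

*Hoeffding's lemma* [7] states that a centered random variable $Z$ with values in an interval of length $2c$ satisfies $\mathbf E e^{sZ}\le e^{s^2c^2/2}$ for all real $s$.

## 2 Preliminaries

**Setup.** Let $n\ge2$ and
$$Y_i=X_i^\top\beta_*+\sigma\epsilon_i,\qquad 1\le i\le n. \tag{1}$$
The predictors $X_i\in\mathbb R^d$ are fixed or i.i.d., and hence independent in either case. The errors are i.i.d. with mean zero and variance one, and are independent of the predictors. We put
$$\Sigma=\frac1n\sum_{i=1}^n\mathbf E[X_iX_i^\top],\qquad \lambda=\lambda_{\min}(\Sigma),$$
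and assume $\lambda>0$. In the *fixed range case*, $|X_{ij}|\le R$ and $|Y_i|\le L$ almost surely.

### 2.1 Quantization

The quantizer with range $[z_0,z_1]$ maps $z$ to $z_1$ with probability $(z-z_0)/(z_1-z_0)$ and to $z_0$ otherwise, so that its output has mean $z$. An input outside the range is mapped to the nearer endpoint. Using independent randomness for every entry, we quantize $X_{ij}$, $X_{ij}^2$ and $Y_i$ to
$$\widetilde X_{ij}\in\{-R,R\},\qquad W_{ij}\in\{0,R^2\},\qquad \widetilde Y_i\in\{-L,L\}.$$

### 2.2 Approach

Define
$$\widehat\Sigma_i=\widetilde X_i\widetilde X_i^\top+\operatorname{diag}(W_i)-R^2I,\qquad 
\widehat\Sigma=\frac1n\sum_i\widehat\Sigma_i,\qquad 
\widehat\Sigma_{Xy}=\frac1n\sum_i\widetilde X_i\widetilde Y_i .$$
The entries of $\widehat\Sigma_i$ are $W_{ij}$ on the diagonal and $\widetilde X_{ij}\widetilde X_{ik}$ off it. Thus $\|\widehat\Sigma_i\|_\infty\le R^2$, and $\mathbf E\widehat\Sigma=\Sigma$ whenever the predictors lie in the quantizer range.

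The estimator $\widehat\beta$ of [6] minimizes $\frac12\beta^\top\widehat\Sigma\beta-\beta^\top\widehat\Sigma_{Xy}$. If $\widehat\Sigma$ is positive definite, the minimizer is unique and
$$\widehat\beta-\beta_*=\widehat\Sigma^{-1}\bar\psi,\qquad 
\bar\psi=\frac1n\sum_i\psi_i,\qquad \psi_i=\widetilde X_i\widetilde Y_i-\widehat\Sigma_i\beta_* . \tag{2}$$
The next two statements control the two factors in (2).

**Proposition 1.** *Let the $X_i$ be independent with $\|X_i\|_\infty\le R$. Then, for $0<u\le R^2$,*
$$\mathbf P\big(\lambda_{\min}(\widehat\Sigma)\le\lambda-u\big)\le d\exp\Big(-\frac{nu^2}{16dR^4}\Big).$$

From now on, let
$$v=R^2L^2+3R^4\|\beta_*\|_2^2 .$$

**Proposition 2.** *Let the pairs $(X_i,Y_i)$ be independent with $\|X_i\|_\infty\le R$, $|Y_i|\le L$ and $\mathbf E[Y_i\mid X_i]=X_i^\top\beta_*+\mu$ for a constant $\mu$. Then, with probability at least $1-2d/n^2$,*
$$\|\bar\psi\|_\infty\le2\sqrt{\frac{v\log n}{n}}+R|\mu| .$$

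Under (1) we have $\mu=0$. The offset is included for use with truncated errors.

### 2.3 Extension to unbounded data

We say that $Z$ has *scale* $c$ if $\mathbf P(|Z|>ct)\le2e^{-t^2/2}$ for all $t>0$. Integrating the tail gives $\mathbf EZ^4\le16c^4$, and so $\mathbf EZ^2\le4c^2$.

In the *sub-Gaussian case*, the $X_i$ are i.i.d., every $X_{1j}$ has scale $\kappa>0$, the signal $X_1^\top\beta_*$ has scale $\kappa_1\ge0$, and the noise $\sigma\epsilon_1$ has scale $\kappa_2>0$. For a fixed $q\ge2$, the quantizer ranges are
$$R=\kappa\sqrt{2(q+1)\log(nd)},\qquad L=(\kappa_1+\kappa_2)\sqrt{2(q+1)\log n}. \tag{3}$$
These are the ranges of [6, Proposition 2], in whose notation $\kappa^2=C_K$, $\kappa_1^2=C_{\overline K}\|\Sigma^{1/2}\beta_*\|_2^2$ and $\kappa_2^2=\sigma^2C_{K_\epsilon}$. (The formula printed there omits the factor $\sigma$, which is present in [6, Proposition 1] and is needed for the range to cover the noise. For $\sigma\le1$ the printed formula is also an instance of (3).)

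**Proposition 3.** *In the sub-Gaussian case with $n\ge4$, there are i.i.d. pairs $(X_i',Y_i')$, functions of $(X_i,\epsilon_i)$, such that $\|X_i'\|_\infty\le R$, $|Y_i'|\le L$, and*

*(a) with probability at least $1-6/n^2$, $(X_i',Y_i')=(X_i,Y_i)$ for all $i$;*

*(b) $\mathbf E[Y_i'\mid X_i']=X_i'^\top\beta_*+\mu$ for a constant $\mu$ with $|\mu|\le Ln^{-3/2}$;*

*(c) $\Sigma'=\mathbf E[X_1'X_1'^\top]$ satisfies $\|\Sigma-\Sigma'\|_{\rm op}\le dR^2n^{-3/2}$.*

We quantize both samples with the same randomness. On the event in (a), they then yield the same estimator.

## 3 Main results

The two theorems below are numbered as in [6]. Theorem 2 is our main object, and its proof does not depend on Theorem 1. All proofs are in the Appendix.

### 3.1 Asymptotic analysis

Here $d$ is fixed and $n\to\infty$. Let
$$\Gamma_a=\mathbf E[\widehat\Sigma_1\beta_*\beta_*^\top\widehat\Sigma_1],\qquad 
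\Gamma_b=\mathbf E\big[\widetilde Y_1(\widehat\Sigma_1\beta_*\widetilde X_1^\top+\widetilde X_1\beta_*^\top\widehat\Sigma_1)\big],$$
$$\Gamma=L^2\{\Sigma-\operatorname{diag}(\Sigma)+R^2I\}+\Gamma_a-\Gamma_b .$$
Under (3), these matrices depend on $n$.

**Theorem 1.** *Consider the model (1).*

*(I) For a random design with fixed range,*
$$\sqrt n(\widehat\beta-\beta_*)\xrightarrow{\rm D}N_d(0,\Sigma^{-1}\Gamma\Sigma^{-1}),\qquad\text{and}\qquad \|\Gamma_a-\Gamma_b\|_\infty\le3R^4\|\beta_*\|_1^2.$$

*(II) In the sub-Gaussian case, let $c_R,c_L>0$ be the limits of $R/\sqrt{\log n}$ and $L/\sqrt{\log n}$. Then $\Gamma/\log^2n$ converges to the positive definite matrix*
$$\Gamma_\infty=c_R^2c_L^2I+c_R^4\sum_{j<k}h_{jk}h_{jk}^\top,\qquad h_{jk}=\beta_{*k}e_j+\beta_{*j}e_k,$$
*and*
$$\frac{\sqrt n}{\log n}(\widehat\beta-\beta_*)\xrightarrow{\rm D}N_d(0,\Sigma^{-1}\Gamma_\infty\Sigma^{-1}).$$

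*(III) For a fixed design with fixed range, suppose that $\sigma>0$ and that $\Sigma$ converges to a positive definite matrix $\overline\Sigma$. Then $\mathbb V_n=n^{-2}\sum_i\operatorname{Cov}(\psi_i)=O(n^{-1})$ and*
$$\mathbb V_n^{-1/2}\,\overline\Sigma(\widehat\beta-\beta_*)\xrightarrow{\rm D}N_d(0,I).$$

Part (II) is phrased in [6] in terms of $\lim\Gamma/\tau_n^2$ for a sequence $\tau_n\asymp\log n$. This limit exists exactly when $\tau_n/\log n$ converges, and that formulation then follows by rescaling. In (III), the condition $\sigma>0$ serves only to prove $\|\mathbb V_n^{-1/2}\|_{\rm op}=O(\sqrt n)$, which [6] takes for granted. Some such condition is necessary, since $\mathbb V_n=0$ if $d=1$, $\sigma=0$, $X_i=\pm R$ and $L=R|\beta_*|$.

### 3.2 Non-asymptotic analysis

**Theorem 2.** *Consider the model (1), suppose that*
$$n\ge\frac{200\,dR^4}{\lambda^2}\log n, \tag{4}$$
*and put*
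$$\rho=\frac4\lambda\sqrt{\frac{(R^2L^2+3R^4\|\beta_*\|_2^2)\,d\log n}{n}} .$$
*With probability at least $1-1/n$, the matrix $\widehat\Sigma$ is positive definite and*

*(I) $\|\widehat\beta-\beta_*\|_2\le\rho$ in the fixed range case, for fixed or random design;*

*(II) $\|\widehat\beta-\beta_*\|_2\le2\rho$ in the sub-Gaussian case.*

*Comparison with the original statement.* Let $\Lambda=\max\{\log n,\log(2d)\}$. Theorem 2 of [6] assumes
$$n\ge\max\Big\{\frac{512dR^4+128dR^2\|\Sigma\|_{\rm op}}{\lambda^2},\ 32(2d+1)R^2\Big\}\Lambda, \tag{5}$$
and in the fixed range case it bounds the error, with probability at least $1-2/n$, by
$$\mathsf{err}=\frac2\lambda\left(\|\beta_*\|_2\sqrt{\frac{(32dR^4+8dR^2\|\Sigma\|_{\rm op})\Lambda}{n}}+\|\beta_*\|_2\frac{8(2d+1)R^2\Lambda}{n}+\sqrt{\frac{4dR^2L^2\Lambda}{n}}\right).$$
In the sub-Gaussian case it takes $q=3$, adds a further condition on $n$, and gives the bound $2\,\mathsf{err}+O(d/n^{3/2})$ with probability at least $1-6/n-2/(nd)$. Condition (5) implies (4), and
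$$\mathsf{err}\ge\frac4\lambda\big(\sqrt8R^2\|\beta_*\|_2+RL\big)\sqrt{\frac{d\log n}{n}}\ge\rho .$$
Hence Theorem 2 contains both parts of the original. Neither the further condition nor the remainder term is needed.

The removal of $\|\Sigma\|_{\rm op}$ matters for correlated predictors. Let $d\ge2$ and $X_{1j}=(\xi_0+\xi_j)/\sqrt2$ with independent uniform signs $\xi_0,\dots,\xi_d$, and take $\beta_*=e_1$ and bounded noise. Then $R=\sqrt2$, $\lambda=1/2$ and $\|\Sigma\|_{\rm op}=(d+1)/2$. Condition (5) asks for $n\gtrsim d^2\log n$, whereas (4) asks for $n\gtrsim d\log n$. Moreover, $\rho$ is smaller than $\mathsf{err}$ by a factor of order $\sqrt d$.

## 4 Conclusion

The error of the quantized least squares estimator is governed by a lower bound on one eigenvalue and by $d$ scalar averages. Treating these directly shortens the analysis and sharpens its outcome. Unlike the proof in [6], ours does not bound $\|\widehat\Sigma-\Sigma\|_{\rm op}$ along the way. It also uses the linearity of the conditional mean in (1), so that misspecified models would require a substitute for Proposition 2.

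## Appendix

### A. Proof of Proposition 1

*Step I: A shift.* The matrices
$$M_i=\widehat\Sigma_i+R^2I=\widetilde X_i\widetilde X_i^\top+\operatorname{diag}(W_i)$$
are independent. Since $\|\widetilde X_i\|_2^2=dR^2$ and $0\le W_{ij}\le R^2$,
$$0\preceq M_i\preceq2dR^2I,\qquad \frac1n\sum_i\mathbf EM_i=\Sigma+R^2I. \tag{6}$$
At this point one could finish by quoting the matrix Chernoff bound [13, Theorem 1.1]. We give a direct argument instead.

*Step II: Replacing a summand by its mean.* Convexity of the exponential function gives the tangent and trapezoid inequalities
$$e^a-e^b\ge(a-b)e^b,\qquad (a-b)(e^a-e^b)\le\tfrac12(a-b)^2(e^a+e^b). \tag{7}$$
Let $A,B$ be symmetric matrices with orthonormal eigenbases $(x_j),(y_k)$ and eigenvalues $(a_j),(b_k)$. Put $w_{jk}=(x_j^\top y_k)^2$. Since $x_j^\top(A-B)y_k=(a_j-b_k)x_j^\top y_k$, Parseval's identity shows that for $p=0,1,2$,
$$\operatorname{tr}[(A-B)^pe^A]=\sum_je^{a_j}x_j^\top(A-B)^px_j=\sum_{j,k}w_{jk}(a_j-b_k)^pe^{a_j}. \tag{8}$$
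In the same way, $\operatorname{tr}[(A-B)^pe^B]=\sum_{j,k}w_{jk}(a_j-b_k)^pe^{b_k}$. Summing (7) over the pairs $(a_j,b_k)$ with weights $w_{jk}$ therefore yields
$$\operatorname{tr}e^A-\operatorname{tr}e^B\ge\operatorname{tr}[(A-B)e^B], \tag{9}$$
$$\operatorname{tr}[(A-B)(e^A-e^B)]\le\tfrac12\operatorname{tr}[(A-B)^2(e^A+e^B)]. \tag{10}$$

Now fix $A$, and let $H$ be a random matrix with $0\preceq H\preceq mI$. Put $\alpha=\operatorname{tr}[He^A]\ge0$ and $\gamma=\operatorname{tr}[He^{A-H}]$. As $H^2\preceq mH$, inequality (10) with $B=A-H$ gives $\alpha-\gamma\le\frac m2(\alpha+\gamma)$. Hence
$$\gamma\ge\frac{2-m}{2+m}\,\alpha\ge(1-m)\alpha .$$
By (9), $\operatorname{tr}e^{A-H}\le\operatorname{tr}e^A-\gamma\le\operatorname{tr}e^A-(1-m)\alpha$. Taking expectations, we obtain
$$\mathbf E\operatorname{tr}e^{A-H}\le\operatorname{tr}e^A-(1-m)\operatorname{tr}[(\mathbf EH)e^A]\le\operatorname{tr}e^{A-(1-m)\mathbf EH}, \tag{11}$$
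where the last step is (9) for the pair $(A-(1-m)\mathbf EH,\,A)$.

*Step III: Markov's inequality.* Let $\theta=u/(8dR^4)$ and $\nu=\lambda+R^2\le2R^2$. By (6), inequality (11) applies to $H=\theta M_i$ with $m=u/(4R^2)<1$. We apply it to one summand at a time, conditionally on the others, and find
$$\mathbf Ee^{-\theta n(\lambda_{\min}(\widehat\Sigma)+R^2)}
\le\mathbf E\operatorname{tr}e^{-\theta\sum_iM_i}
\le\operatorname{tr}e^{-(1-m)\theta\sum_i\mathbf EM_i}
\le d\,e^{-(1-m)\theta n\nu}.$$
Since $m\nu\le u/2$, Markov's inequality gives
$$\mathbf P\big(\lambda_{\min}(\widehat\Sigma)\le\lambda-u\big)\le d\,e^{-\theta n(u-m\nu)}\le d\,e^{-nu^2/(16dR^4)}. \qquad\square$$

### B. Proof of Proposition 2

Fix $i$ and $j$, drop the index $i$, and condition on $X$. The variables $\widetilde X_1,\dots,\widetilde X_d,W_j,\widetilde Y$ are then independent. Expanding the definition of $\psi_j$ shows that
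$$\psi_j-\mu\widetilde X_j=\widetilde X_jU+\beta_{*j}T,$$
where
$$U=(\widetilde Y-X^\top\beta_*-\mu)-\sum_{k\ne j}\beta_{*k}(\widetilde X_k-X_k),\qquad T=X_j\widetilde X_j-W_j .$$
The variable $U$ is independent of $(\widetilde X_j,W_j)$. It is a sum of independent centered terms whose ranges have lengths $2L$ and $2R|\beta_{*k}|$, $k\ne j$. The variable $T$ is centered and lies in $[-2R^2,R^2]$.

We apply Hoeffding's lemma first to the terms of $U$, holding $(\widetilde X_j,W_j)$ fixed and using $\widetilde X_j^2=R^2$, and then to $T$. This gives
$$\mathbf E\big[e^{s(\psi_j-\mu\widetilde X_j)}\mid X\big]\le\exp\Big\{\frac{s^2}{2}\Big(R^2L^2+R^4\sum_{k\ne j}\beta_{*k}^2+\frac94R^4\beta_{*j}^2\Big)\Big\}\le e^{s^2v/2}.$$
The bound also holds unconditionally. By independence over $i$ and Markov's inequality with $s=\pm t/v$,
$$\mathbf P\Big(\Big|\frac1n\sum_i(\psi_{ij}-\mu\widetilde X_{ij})\Big|>t\Big)\le2e^{-nt^2/(2v)} .$$
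Choose $t=2\sqrt{v\log(n)/n}$, take a union bound over $j$, and use $|\mu\widetilde X_{ij}|=R|\mu|$. $\square$

### C. Proof of Proposition 3

Let $a=\sqrt{2(q+1)\log n}$, so that $a^2\ge6\log n\ge8$. The events
$$E_i=\{\|X_i\|_\infty\le R,\ |X_i^\top\beta_*|\le\kappa_1a\},\qquad F_i=\{|\sigma\epsilon_i|\le\kappa_2a\}$$
satisfy $\mathbf P(E_i^c)\le2d(nd)^{-3}+2n^{-3}\le4n^{-3}$ and $\mathbf P(F_i^c)\le2n^{-3}$. Set
$$X_i'=X_i\mathbf 1_{E_i},\qquad Y_i'=X_i'^\top\beta_*+\sigma\epsilon_i\mathbf 1_{F_i}.$$
These variables lie in the quantizer ranges, and (a) follows from a union bound.

The error $\epsilon_i$ is centered and independent of $X_i$, so the identity in (b) holds with $\mu=-\mathbf E[\sigma\epsilon_1\mathbf 1_{F_1^c}]$. Also, $\Sigma-\Sigma'=\mathbf E[X_1X_1^\top\mathbf 1_{E_1^c}]$ is positive semidefinite, so its norm is at most its trace. By Cauchy–Schwarz,
$$|\mu|\le\sqrt8\,\kappa_2n^{-3/2}\le Ln^{-3/2},\qquad 
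\|\Sigma-\Sigma'\|_{\rm op}\le\sum_j\mathbf E[X_{1j}^2\mathbf 1_{E_1^c}]\le8d\kappa^2n^{-3/2}\le dR^2n^{-3/2}.\qquad\square$$

### D. Proof of Theorem 1

Let $\tau_n=\log n$ in (II) and $\tau_n=1$ otherwise, and write $\overline\Sigma=\Sigma$ in (I) and (II). In (II), Proposition 3(a) allows us to derive the limit law from the primed data.

In all cases $\mathbf E\widehat\Sigma\to\overline\Sigma$, and each entry of $\widehat\Sigma$ has variance at most $R^4/n\to0$. Hence $\widehat\Sigma\to\overline\Sigma$ in probability. Moreover,
$$\|\psi_i\|_\infty\le RL+R^2\|\beta_*\|_1=O(\tau_n),\qquad \|\mathbf E\psi_i\|_\infty\le R|\mu|=o(n^{-1/2}).$$
In particular, the matrices $C_n=(n\tau_n^2)^{-1}\sum_i\operatorname{Cov}(\psi_i)$ are bounded.

By the Lindeberg–Feller theorem [14, Proposition 2.27], a sum of independent centered vectors converges to $N_d(0,C)$ if its covariance tends to $C$ and its summands tend to zero uniformly. Together with (2) and Slutsky's lemma, this shows that along any subsequence on which $C_n\to C$,
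$$\tau_n^{-1}\sqrt n\;\overline\Sigma(\widehat\beta-\beta_*)\xrightarrow{\rm D}N_d(0,C). \tag{12}$$
It remains to examine $C_n$. Since $\widetilde Y_1^2=L^2$, the original data satisfy
$$\mathbf E[\psi_1\psi_1^\top]=L^2\,\mathbf E[\widetilde X_1\widetilde X_1^\top]+\Gamma_a-\Gamma_b . \tag{13}$$

*Case (I).* Here $\mathbf E[\widetilde X_1\widetilde X_1^\top]=\Sigma-\operatorname{diag}(\Sigma)+R^2I$, so $C_n=\Gamma$. In $\Gamma_b$ we may replace $\widetilde Y_1$ by its conditional mean $X_1^\top\beta_*$. The bounds $\|\widehat\Sigma_1\beta_*\|_\infty\le R^2\|\beta_*\|_1$ and $|X_1^\top\beta_*|\le R\|\beta_*\|_1$ then give $\|\Gamma_a\|_\infty\le R^4\|\beta_*\|_1^2$ and $\|\Gamma_b\|_\infty\le2R^4\|\beta_*\|_1^2$.

*Case (II).* For the primed and the original data alike, $X_1/R$ and $Y_1/L$ tend to zero in probability. By the definition of the quantizers,
$$(\widetilde X_1/R,\ \widetilde Y_1/L,\ W_1/R^2)\xrightarrow{\rm D}(\xi,\eta,0),$$
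where $\xi_1,\dots,\xi_d,\eta$ are independent uniform signs. Consequently,
$$\frac{\psi_1}{\log n}\xrightarrow{\rm D}c_Rc_L\,\eta\xi-c_R^2\sum_{j<k}\xi_j\xi_kh_{jk}.$$
These variables are uniformly bounded, so their moments converge. The products $\eta\xi_j$ and $\xi_j\xi_k$, $j<k$, are centered and orthonormal, which gives $C_n\to\Gamma_\infty$. Finally, both $\mathbf E[\widetilde X_1\widetilde X_1^\top]$ and $\Sigma-\operatorname{diag}(\Sigma)+R^2I$ equal $R^2(I+o(1))$. Thus (13) also gives $\Gamma/\log^2n\to\Gamma_\infty$.

*Case (III).* Here $n\mathbb V_n=C_n=O(1)$. Conditioning on $(\widetilde X_i,W_i)$, which is independent of $\widetilde Y_i$, we obtain
$$\operatorname{Cov}(\psi_i)\succeq\operatorname{Var}(\widetilde Y_i)\,\mathbf E[\widetilde X_i\widetilde X_i^\top]\succeq\sigma^2X_iX_i^\top .$$
Hence every limit point $C$ of $C_n$ satisfies $C\succeq\sigma^2\overline\Sigma\succ0$. Every subsequence has a further subsequence on which $C_n$ converges. Along the latter, multiplying (12) by $C_n^{-1/2}$ gives the limit $N_d(0,I)$. The full sequence therefore has this limit. $\square$

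### E. Proof of Theorem 2

In both cases $\lambda\le\Sigma_{11}\le R^2$; in (II) this follows from $\Sigma_{11}\le4\kappa^2\le6\kappa^2\log2$. Thus (4) implies $n\ge100\,dR^2/\lambda\ge100\,d$.

In (II) we pass to the primed data, at the cost of an event of probability at most $6/n^2$. By Proposition 3(c), $\lambda_{\min}(\Sigma')\ge0.9\lambda$. In (I) we keep the data, and put $\Sigma'=\Sigma$ and $\mu=0$.

Proposition 1, applied to these data with $u=0.4\lambda$, shows that $\lambda_{\min}(\widehat\Sigma)>\lambda/2$ outside an event of probability at most
$$d\exp\Big(-\frac{n\lambda^2}{100\,dR^4}\Big)\le\frac d{n^2}.$$
Combining this with (2) and Proposition 2, we get
$$\|\widehat\beta-\beta_*\|_2\le\frac{2\sqrt d}{\lambda}\|\bar\psi\|_\infty\le\rho+\frac{2\sqrt d\,R|\mu|}{\lambda}$$
outside an event of total probability at most $(3d+6)/n^2\le1/n$. The last term vanishes in (I). In (II) it is at most $\rho$, because $R|\mu|\le RLn^{-3/2}\le\sqrt v\,n^{-3/2}$. $\square$
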